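# One Looped Layer as a Programmable Computer

Claude

*Autonomous unpublished manuscript*

## Abstract

Giannou et al. (2023) showed that a looped transformer with at most 13 layers can emulate a general-purpose computer, a calculator, numerical linear algebra and backpropagation, at one instruction per loop. Later work reduced the depth of the integer computer to eight. We reduce the depth to one for all of these tasks, with no slowdown. Our layer has one softmax head, constant width, and weights in $\{0,\pm1,3\}$ that do not depend on the program, memory size, word length, dimension or accuracy. It executes `SUBLEQ` exactly on unbounded integers, and `FLEQ` with arbitrary continuous functions to any prescribed accuracy. Given a slightly superlinear number of columns, it executes $\Omega(\log n)$ instructions of a size-$n$ `SUBLEQ` program per loop.

## 1 Introduction

A transformer whose output is fed back as its input can run an iterative algorithm with a fixed number of parameters. Giannou et al. (2023) developed this observation into a computer architecture, in which the input holds a program and its memory and each forward pass executes one instruction. Their transformer for `SUBLEQ` (subtract, and branch if the result is nonpositive) has nine layers. Their transformer for `FLEQ`, which replaces subtraction by a library of functions, has nine layers more than the deepest function in the library. This leads to the bound of 13 layers in their main theorem.

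These layers follow the phases of an instruction: fetch, read, compute, write and branch. Each phase uses the outcome of an earlier one, so several rounds of attention appear to be necessary. We show that one round suffices.

**Our Contributions.** We overlap the phases of consecutive instructions. One attention head produces the result of an instruction while it delivers what either successor will need. One hidden ReLU layer then resolves the branch and any conflict between reads and writes. Every constant that depends on the problem is kept in the input.

**Theorem 1 (Informal).** *There is one fixed transformer layer, with one head, width 172 and 59 hidden neurons, that does the following when placed in a loop.*

1. *It runs every `SUBLEQ` program exactly, at one instruction per loop, for unlimited time and on unbounded integers (Section 5.1).*
2. *It runs every `FLEQ` program with continuous functions at one instruction per loop, to any prescribed accuracy over any prescribed number of steps (Section 5.2). This covers a calculator, matrix inversion, power iteration, and SGD on neural networks (Section 7).*
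3. *For every fixed $\gamma>0$, it runs $T$ steps of a `SUBLEQ` program of size $n$ in $O(1+T/\log n)$ loops, using $O(n^{1+\gamma})$ columns (Section 6).*

The layer consists of two independent parts, of widths 16 and 156. Table 1 compares them with earlier constructions.

| Task | Source | Layers | Heads | Width | Loops |
|---|---|---|---|---|---|
| `SUBLEQ` | Giannou et al. | 9 | 2 | $O(\log n+N)$ | $T$ |
| | Turkcan (2026) | 8 | 3 | $O(\log n+N)$ | $T$ |
| | **Theorem 2** | **1** | **1** | **16** | $T$ |
| | **Theorem 5** | **1** | **1** | **156** | $O(1+T/\log n)$ |
| `FLEQ` | Giannou et al. | $9+\max_i l_i$ | $\sum_i h_i$ | $O(Md+\log n)$ | $T$ |
| | **Theorem 3** | **1** | **1** | **156** | $T$ |
| Linear algebra, SGD | Giannou et al. | 13 | 1 | grows with $d$ | $T$ |
| | **Corollary 1** | **1** | **1** | **156** | $T$ |

*Table 1: The cost of $T$ instructions. Here $n$ is the size of the program and memory, $N$ is the word length and $d$ is the matrix dimension. The $i$-th of the $M$ function blocks has $l_i$ layers and $h_i$ heads.*

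One layer is the least possible depth, and without a head the columns cannot communicate. The price of a fixed network is paid in the input. Theorem 2 uses $O(n)$ columns with $O(N+\log n)$-bit entries, an optimal bit length. In Theorem 3 the entries grow with the running time and the accuracy. There, matrix multiplication takes $O(d^3)$ columns, and an arbitrary continuous function may take exponentially many. Theorem 5 saves sequential steps, but does not save total work.

## 2 Prior Work

Pérez et al. (2021) proved that hard-attention transformers are Turing complete. Our architecture, instruction sets and applications are those of Giannou et al. (2023).

The closest later work is Loom (Turkcan, 2026), which executes `SUBLEQ` and 21 other opcodes in eight layers. To our knowledge, this is the smallest earlier depth for a looped transformer that executes one instruction per pass. Our comparison with it concerns `SUBLEQ`. Back de Luca and Fountoulakis (2024) obtain Turing completeness at constant width with a multilayer looped transformer. They use hardmax, heads that interact with a graph, and parameters that limit the number of positions and the size of the stored values. Liang et al. (2024) emulate `SUBLEQ` with a looped 23-layer ReLU network whose width grows with the machine.

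A deep transformer can be folded into one shared layer (Saunshi et al., 2025; Xie et al., 2026). Folding spends at least one loop for each original layer and does not reduce the width. Applied to the computers above, it therefore takes at least eight loops per instruction. In the autoregressive setting, Li et al. (2026) and Brösamle (2026) simulate word RAMs with polylogarithmic overhead. Nakada et al. (2025) and Liu et al. (2026) construct fixed transformers that emulate networks described by a prompt or an embedding. Lemma 2 belongs to this line of work, and adds that one step costs exactly one layer.

Several of our tools are borrowed. Giannou et al. obtain multiplication by letting a large constant dominate the softmax denominator and expanding the exponential. Sanford et al. (2023) realize sparse attention with keys on a moment curve. Chiang and Cholak (2022) scale attention scores by the logarithm of the length. Merging equality tests with large weights is standard for exact threshold circuits (Hansen and Podolskii, 2010). From computer architecture we take operand forwarding, caches that listen to a shared bus (Goodman, 1983), and the execution of all branch outcomes in advance (Riseman and Foster, 1972). Section 6 is in the tradition of parallel speedups such as that of Dymond and Tompa (1985).

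## 3 Preliminaries

We write $y_+=\max(y,0)$, and $[\mathcal E]$ for the indicator of a statement $\mathcal E$.

**The transformer layer.** We use the layer of Giannou et al. with one head, temperature one and no biases:

$$
\mathrm{Attn}(\mathbf X)=\mathbf X+\mathbf V\mathbf X\,\sigma_{\mathrm S}(\mathbf X^\top\mathbf K^\top\mathbf Q\mathbf X),\qquad
\mathsf{TF}(\mathbf X)=\mathrm{Attn}(\mathbf X)+\mathbf W_2\big(\mathbf W_1\mathrm{Attn}(\mathbf X)\big)_+ .
$$

The softmax $\sigma_{\mathrm S}$ acts on columns, and arithmetic is over the reals. The *width* is the number of rows of $\mathbf X$. One *loop* replaces $\mathbf X$ by $\mathsf{TF}(\mathbf X)$. Two neurons can erase a row $y$ by adding $(-y)_+-y_+$ to it.

We construct two layers, $\mathsf{TF}_1$ and $\mathsf{TF}_2$. The layer of Theorem 1 has their weight matrices as diagonal blocks. If the rows of one part are zero, they remain zero and contribute nothing to the scores. The combined layer then acts exactly as the other part.

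**The instruction sets.** A program has instructions $1,\dots,L$ and memory cells $1,\dots,m$, and starts at instruction 1. After instruction $j$, control passes to $\mathrm{next}(j,1)$, its jump target, or to $\mathrm{next}(j,0)=\min(j+1,L)$. A program halts by repeating an instruction that changes nothing.

In `SUBLEQ`, cells hold integers. The instruction $(a,b,c)$ sets $\mathtt{mem}[b]\gets\mathtt{mem}[b]-\mathtt{mem}[a]$ and jumps to $c$ if the result is at most zero.

In `FLEQ`, cells hold vectors in $\mathbb R^D$. For example, $D=d^2$ accommodates matrices, with smaller objects padded by zeros. There is a library of functions $f_1,\dots,f_M:\mathbb R^D\times\mathbb R^D\to\mathbb R^D$. The instruction $(a,b,c,\mathrm{op},\mathrm{flag},p)$ sets
$$\mathtt{mem}[c]\gets f_{\mathrm{op}}(\mathtt{mem}[a],\mathtt{mem}[b])$$
and then jumps to $p$ if $\mathtt{mem}[\mathrm{flag}]_1\le0$. As in Giannou et al., the tested value is assumed to be an integer.

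**Input format for $\mathsf{TF}_2$.** We say that $\mathsf{TF}_2$ *emulates* a machine if, for every bound $G$, horizon $T$ and $\epsilon>0$, there is an input format with the following properties.

- Only the first row, called the *state row*, depends on the initial memory. Each of its entries is a signed sum of four ReLUs of affine functions of that memory.
- For every run whose memory entries stay in $[-G,G]$ for $T$ steps, one fixed linear function of the state row gives the current memory within $\epsilon$ in each entry during these steps.

The first property ensures that the computation is not done while preparing the input. Each theorem states how loops correspond to steps.

## 4 Building Blocks for a One-Layer Computer

This section describes a class of maps that a fixed layer can apply once per loop. The maps act on a vector $S$, whose coordinates we call *registers*.

### 4.1 Case distinctions in one hidden layer

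**Definition 1.** A *rule* $\rho$ is a binary decision tree of depth at most 5. Each internal node tests $\alpha(S)=0$ or $\alpha(S)\le0$ for an affine function $\alpha$, and each leaf returns an affine function of $S$. Every path, including its leaf, involves at most 8 registers and at most one inequality test.

For a positive integer $G$, the state $S$ is *$G$-admissible* for $\rho$ if:

- all registers and all affine functions in the tree have values in $[-G,G]$;
- every function in an equality test has an integer value;
- the inequality test that $S$ reaches, if any, has $\alpha(S)\notin(0,1)$.

A *gate* is a function $(y_1)_+-(y_2)_+-(y_3)_++(y_4)_+$, where $y_1,\dots,y_4$ are affine in a common set of at most 8 registers.

**Lemma 1.** *For every rule $\rho$ and every $G$ there are at most $4^5$ gates $N_a$ and signs $\eta_a$ such that*
$$\varphi(\rho(S))=\sum_a\eta_a\,\varphi(N_a(S))$$
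*for every $G$-admissible $S$ and every function $\varphi$ with $\varphi(0)=0$. The coefficients of the gates are polynomially bounded in $G$ and the coefficients of $\rho$. They are integers if those of $\rho$ are.*

*Proof.* Let $\Gamma(v,u)=(v+u)_+-u_+$. When $|v|\le G$, this equals $v$ for $u\ge G$ and $0$ for $u\le-G$.

Fix a leaf, with affine function $v$. Put $u=G(2\alpha-1)$ if its path takes the branch $\alpha>0$ of an inequality test, and $u=-G(2\alpha-1)$ if it takes the branch $\alpha\le0$. Put $u=G$ if the path has no inequality test. In all cases $|u|\le3G^2$.

For a set $I=\{\alpha_1,\dots,\alpha_q\}$ of functions tested for equality on the path, let
$$\tau=4G^2\sum_{i=1}^q(2G+1)^{i-1}\alpha_i .$$
The $\alpha_i$ are integers in $[-G,G]$. Hence $\tau=0$ if they all vanish, and $|\tau|\ge4G^2$ otherwise. Consider the gate
$$N_I=\Gamma(v,\tau+u)-\Gamma(v,\tau-G).$$
It equals $\Gamma(v,u)$ if $\tau=0$. Both of its terms equal $v$ if $\tau\ge4G^2$, and both vanish if $\tau\le-4G^2$. Therefore
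$$\varphi(N_I)=[\text{all }\alpha\in I\text{ vanish}]\cdot\varphi(\Gamma(v,u)).$$

Let $I_+$ and $I_-$ be the equality tests that the path passes and fails. By inclusion–exclusion,
$$\sum_{J\subseteq I_-}(-1)^{|J|}\varphi(N_{I_+\cup J})=[S\text{ agrees with the path on all equality tests}]\cdot\varphi(\Gamma(v,u)).$$
If $S$ agrees on these tests, it reaches the inequality test of the path, when there is one. Admissibility then gives $u\ge G$ if $S$ follows the path there, and $u\le-G$ if it does not. So the sum is $\varphi(v)$ if $S$ ends at this leaf, and zero otherwise. Summing over the at most $2^5$ leaves proves the lemma. ∎

### 4.2 One layer that iterates any register map

**Definition 2.** A *register map* $\Phi$ updates all registers simultaneously. The new value of each register is a finite sum of *terms* $\varphi(\rho(S))$, where $\rho$ is a rule and $\varphi$ is a nonzero polynomial with $\varphi(0)=0$. The *size* $|\Phi|$ is the number of registers plus the sum of the degrees of all terms. A state is $G$-admissible for $\Phi$ if it is so for every rule of $\Phi$.

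**Lemma 2.** *There is a layer $\mathsf{TF}_2$ with one head, width 156, 10 hidden neurons and weights in $\{0,\pm1\}$ with the following property. For every register map $\Phi$, all $G,T\ge1$ and $0<\epsilon\le1$, there is an encoding $\mathbf X(S)$ with $O(|\Phi|)$ columns such that:*

1. *The entries of its state row are gates evaluated at $S$. The other rows do not depend on $S$.*
2. *At $G$-admissible states, the value of each rule of $\Phi$ is a fixed signed sum of at most $4^5$ entries of the state row.*
3. *If $S^{(0)},\dots,S^{(T)}$ is a $G$-admissible orbit of $\Phi$, then for $t\le T$ the matrices $\mathsf{TF}_2^{\,t}(\mathbf X(S^{(0)}))$ and $\mathbf X(S^{(t)})$ differ only in the state row, by at most $\epsilon$ in each entry.*

*Proof.* **Step 1 - Replace rules by gates.** By Lemma 1, $\Phi$ agrees on admissible states with a map $F$ whose coordinates are sums of expressions $\varphi_a(N_a(S))$. The signs are absorbed into the polynomials. The map $F$ is locally Lipschitz on the whole space.

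**Step 2 - Replace polynomials by exponentials.** For a small $\delta>0$, replace each $\varphi_a(u)$ by
$$\varphi_a\!\left(\frac{e^{\delta u}-1}{\delta}\right)=\sum_{q=0}^{\deg\varphi_a}c_{a,q}\,e^{\delta qu},$$
and call the resulting map $F_\delta$. Each pair $i=(a,q)$ is a *unit*. It has a coefficient $c_i$, a gate $N_i=qN_a$, and a register $\ell_i$ to which it contributes. There are $O(|\Phi|)$ units.

Add one register with constant value 1, produced by one unit with $c_i=1$ and $N_i=0$. Using this register for the constant terms, we can write
$$N_i(S)=\sum_{\nu=1}^4\xi_\nu\Big(\sum_\ell g_{i\nu\ell}S_\ell\Big)_+,\qquad \xi=(1,-1,-1,1).$$
For each $i$, at most $4\cdot9=36$ of the numbers $g_{i\nu\ell}$ are nonzero. Add also a *sink* unit $*$ that has all $g_{*\nu\ell}=0$ and contributes to no register.

Let $\mathbf N(S)$ be the vector of all gates. For a vector $k$ indexed by the units, define
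$$E_\ell(k)=\sum_{i:\,\ell_i=\ell}c_ie^{\delta k_i}.$$
Then $F_\delta=E\circ\mathbf N$. The layer will approximate $\Psi=\mathbf N\circ E$, which satisfies
$$\Psi^t(\mathbf N(S))=\mathbf N(F_\delta^t(S)).\tag{1}$$

**Step 3 - Encode the connections as polynomials.** Number the triples $(\ell,\nu,\eta)$, where $\eta=\pm1$, by consecutive positive integers $s(\ell,\nu,\eta)$, called *labels*. Let
$$R_i=\{s(\ell,\nu,\operatorname{sign}g_{i\nu\ell}):g_{i\nu\ell}\ne0\}.$$
Let $H_i$ be the Lagrange polynomial taking the value $\ln|g_{i\nu\ell}|$ at each of these labels, with $H_i=0$ if $R_i$ is empty. Let $A$ be the maximum of $|H_i(s)|$ over all units and labels. For a large $\lambda>0$, put
$$P_i(s)=H_i(s)-\lambda-(\lambda+A)\prod_{s'\in R_i}(s-s')^2 .$$
This polynomial has degree at most 72. At the labels in $R_i$ we have $e^{P_i(s)}=e^{-\lambda}|g_{i\nu\ell}|$. At every other label the product is at least 1, so $e^{P_i(s)}\le e^{-2\lambda}$.

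**Step 4 - Define the input and the weights.** Each unit $i\ne*$ has eight columns, one for each pair $(\nu,\eta)$. With $s=s(\ell_i,\nu,\eta)$, the column consists of six blocks:
$$\big(\,k_i\ ;\ \ \delta\ ;\ \ (1,s,\dots,s^{72})\ ;\ \ \text{coefficients of }P_i\ ;\ \ \eta c_ie^{\lambda}\mathbf e_\nu\ ;\ \ \mathbf 0_4\,\big).$$
Here $\mathbf e_\nu$ is a standard basis vector of $\mathbb R^4$. The width is $1+1+73+73+4+4=156$. The sink has one column of this form, with its third and fifth blocks set to zero. The encoding $\mathbf X(S)$ takes $k=\mathbf N(S)$. This gives property 1. Property 2 follows from Lemma 1 with $\varphi(u)=u$, using the units with $q=1$.

The matrix $\mathbf K$ selects the first and third blocks, and $\mathbf Q$ selects the second and fourth. A column of unit $i$ thus gives the score $\delta k_{i'}+P_i(s)$ to a column of unit $i'$ with label $s$. It gives the score $\delta k_*$ to the sink. The matrix $\mathbf V$ copies the fifth block into the sixth. After attention, the sixth block of every column of unit $i$ holds
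$$y_\nu=\frac{\sum_\ell g_{i\nu\ell}E_\ell(k)+\zeta_1}{e^{\delta k_*}+\zeta_2},\qquad\nu=1,\dots,4.\tag{2}$$
The main term of the numerator comes from the columns with labels in $R_i$. By Step 3, the remainders satisfy
$$|\zeta_1|\le2e^{-\lambda}\sum_{i'\ne*}|c_{i'}|e^{\delta k_{i'}},\qquad 0\le\zeta_2\le8e^{-\lambda}(1+\max|g|)\sum_{i'\ne*}e^{\delta k_{i'}}.\tag{3}$$

The feedforward part replaces $k_i$ by $\sum_\nu\xi_\nu(y_\nu)_+$ and erases the sixth block. It uses the ten neurons $(\pm k_i)_+$ and $(\pm y_\nu)_+$.

**Step 5 - Control the error.** The columns of a unit have the same query, so their state entries remain equal. The layer therefore acts as a map $\Psi_\lambda$ on $k$ and leaves the other rows unchanged. By (2) and (3), as $\lambda\to\infty$ it converges uniformly on bounded sets to
$$\Psi_\infty(k)=e^{-\delta k_*}\Psi(k).$$
This map preserves the condition $k_*=0$, and equals $\Psi$ when that condition holds. Likewise, $F_\delta\to F$ uniformly on bounded sets as $\delta\to0$. In view of (1), property 3 follows by choosing first $\delta$ and then $\lambda$. Appendix A gives the estimates, with values that do not depend on $S^{(0)}$. ∎

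**Remark 1 (finite precision).** Suppose that all terms of $\Phi$ have degree one, and that all coefficients and $S^{(0)}$ are integers. Then the state row of $\mathbf X(S^{(t)})$ is integral. Take the encoding for $T=1$ and $\epsilon=1/4$, and round the state row after each loop. This reproduces $\mathbf X(S^{(t)})$ exactly for as long as the orbit is admissible.

Let $B\ge2$ bound $G$, $|\Phi|$ and the coefficients. Every nonzero $g_{i\nu\ell}$ is an integer, so Step 3 and Appendix A show that all entries are at most $B^{O(1)}$ in magnitude. The layer is $B^{O(1)}$-Lipschitz on such inputs. Hence it suffices to store the entries to $O(\log B)$ bits.

## 5 Emulating One-instruction Set Computers in One Layer

### 5.1 An exact `SUBLEQ` layer

For `SUBLEQ`, a smaller layer works with no error, no rounding and no time limit.

**Theorem 2.** *There is a layer $\mathsf{TF}_1$ with one head, width 16, 49 hidden neurons and weights in $\{0,\pm1,3\}$ such that the following holds for every `SUBLEQ` program, with $n=3L+m$.*

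1. *For every initial memory in $\mathbb Z^m$ there is an input with $n$ columns in which, after any number $t$ of loops, $m$ fixed entries equal the memory after $t$ instructions.*
2. *If the run stays within $N$-bit integers, the input can be chosen so that all entries remain integers of $O(N+\log n)$ bits, apart from one constant row equal to $\ln(n-2)$.*

Each instruction keeps a current copy of the quantities it needs. The active instruction broadcasts its effect, and every column updates its own copy. The softmax gives positive weight to the inactive columns, but their contribution is known in advance and is built into the addresses.

*Proof.* **Step 1 - Encode a configuration.** Write instruction $j$ as $(a_j,b_j,c_j)$. Every column has a value $z$ and six integer tags:

| Column | $z$ | $(p,q)$ | $(u,v)$ | $(w,e)$ |
|---|---|---|---|---|
| memory $x$ | $\mathtt{mem}[x]$ | $(x,0)$ | $(0,0)$ | $(0,0)$ |
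| operand $j$ | $\mathtt{mem}[a_j]$ | $(a_j,0)$ | $(0,j)$ | $(0,0)$ |
| test $(j,0)$ | $\mathtt{mem}[b_j]-\mathtt{mem}[a_j]$ | $(b_j,a_j)$ | $(j,0)$ | $(b_j,\mathrm{next}(j,0))$ |
| test $(j,1)$ | $1+\mathtt{mem}[a_j]-\mathtt{mem}[b_j]$ | $(a_j,b_j)$ | $(j,0)$ | $(b_j,\mathrm{next}(j,1))$ |

If $a_j=b_j$, both test columns get $(p,q)=(0,0)$ instead. With $\mathtt{mem}[0]=0$, every column has $z=\mathtt{mem}[p]-\mathtt{mem}[q]+\text{constant}$. When the program counter is $j$, define
$$\mathrm{act}=[u=j][z\ge1]+[v=j],\qquad\mathrm{msg}=[v=j]\,z.\tag{4}$$
Exactly two columns have $\mathrm{act}=1$. They are operand $j$ and test $(j,\sigma)$, where $\sigma$ is the outcome of the branch of instruction $j$. All other columns have $\mathrm{act}=0$.

Let $h\ge4$ be an integer with $|\mathtt{mem}[x]|\le h/4$ for all $x$. Let $\Sigma_w$ and $\Sigma_e$ be the sums of the tags $w$ and $e$ over all columns, and set
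$$\omega(x)=2h\big((n-3)x+\Sigma_w\big),\qquad\omega'(x)=2hn\big((n-3)x+\Sigma_e\big).$$
The 16 rows are:

- $z$, $\mathrm{act}$ and $\mathrm{msg}$;
- three *inbox* rows, equal to zero;
- seven *scaled* rows: $h$, $\omega(p)$, $\omega(q)$, $\omega'(u)$, $\omega'(v)$, $\hat w=2h(n-2)w$ and $\hat e=2hn(n-2)e$;
- three constant rows: $1$, $\ln(n-2)$, and a number $\kappa$ chosen in Step 4.

**Step 2 - Broadcast.** Let $\mathbf K$ select $\mathrm{act}$ and let $\mathbf Q$ select $\ln(n-2)$. The softmax denominator is $2(n-2)+(n-2)$. So each active column has weight exactly $1/3$, and each other column has weight exactly $1/(3(n-2))$.

Let $\mathbf V$ copy $3\,\mathrm{msg}$, $3\hat w$ and $3\hat e$ into the inbox. With $j'=\mathrm{next}(j,\sigma)$, every column receives
$$\mu=\mathtt{mem}[a_j],\qquad 2h\big((n-2)b_j+\Sigma_w-b_j\big)=\omega(b_j),\qquad\omega'(j').$$
The following quantities are therefore differences of two rows:
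$$d_p=2h(n-3)(b_j-p),\qquad d_q=2h(n-3)(b_j-q),$$
$$d_u=2hn(n-3)(j'-u),\qquad d_v=2hn(n-3)(j'-v).$$
All four are multiples of $2h$. Since $n\ge4$ and $|b_j-p|,|b_j-q|<n$, the sum of one of $d_p,d_q$ and one of $d_u,d_v$ vanishes only if both summands do.

**Step 3 - Update every column.** Let $\theta(y)=y_+-(y-1)_+$, which equals $[y\ge1]$ on the integers. For $d\in2h\mathbb Z$ and integers $|y|,|y'|\le h$, we have
$$\begin{aligned}
\Pi(y,d)&:=(y+d+h)_+-(d+h)_+-(y+d-h)_++(d-h)_+=[d=0]\,y,\\
\Theta(y,y',d)&:=\theta(y+d)-\theta(y'+d)=[d=0]\big([y\ge1]-[y'\ge1]\big).
\end{aligned}$$
Both identities follow by checking the cases $d=0$, $d\ge2h$ and $d\le-2h$. Each expression uses four neurons. The feedforward part computes
$$\begin{aligned}
z'&=z-\Pi(\mu,d_p)+\Pi(\mu,d_q),\\
\mathrm{msg}'&=\Pi(z,d_v)-\Pi(\mu,d_v+d_p),\\
\mathrm{act}'&=\Theta(z,0,d_u)+\Theta(z-\mu,z,d_u+d_p)+\Theta(z+\mu,z,d_u+d_q)+\Theta(1,0,d_v).
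\end{aligned}$$
The identities apply because $|z|+|\mu|\le3h/4+1\le h$.

The first line gives $z'=z-\mu[p=b_j]+\mu[q=b_j]$, which is the correct value for the new memory. The equality $v=j'$ holds only in an operand column, where $q=0$. So the second line gives $[v=j']z'$. At most one of $p,q$ equals $b_j$, so the first three terms of the last line sum to $[u=j'][z'\ge1]$. Its fourth term is $[v=j']$. Thus (4) holds for the new configuration.

These formulas use 32 neurons. Ten more erase the inbox and the old values of $\mathrm{act}$ and $\mathrm{msg}$.

**Step 4 - Maintain the scale.** Seven further neurons add $(y-\kappa)_+$ to each scaled row $y$. These rows are nonnegative, proportional to $h$, and at most $4hn^3$.

For part 1, take $\kappa=0$. All scaled rows double, so the output encodes the next configuration with $2h$ in place of $h$. One instruction at most doubles $\max_x|\mathtt{mem}[x]|$. The condition on $h$ is therefore preserved, and induction proves the claim.

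For part 2, take $h=2^{N+1}$ and $\kappa=4hn^3$. The scaled rows then never change, and the same induction applies. ∎

`SUBLEQ` on unbounded integers simulates Minsky machines (Giannou et al., 2023, Appendix C). So $\mathsf{TF}_1$ is Turing complete without ever lengthening its input.

**Can the entries be shorter?** With constant width and $O(n)$ columns, they can be shortened only by a constant factor. Consider an emulator whose weights, and whose decoding of the memory and program counter, do not depend on the program. Take $L=m$ and $N\ge2$. There are $2^{\Omega(nN)}$ initial memories. Also, the programs with instructions $(1,1,c_j)$, where $j\mapsto c_j$ is a cyclic permutation, produce $(L-1)!$ different sequences of program counters. Different runs need different inputs, so an average column must carry $\Omega(N+\log n)$ bits.

### 5.2 `FLEQ` at one instruction per loop

The number of columns needed for a function is governed by the following notion.

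**Definition 3.** A *table* for $f:\mathbb R^D\times\mathbb R^D\to\mathbb R^D$ writes each output entry as a sum of expressions $\varphi(v)$. Here $v$ is an affine function of at most two operand entries, and $\varphi$ is a nonzero polynomial with $\varphi(0)=0$. The *size* of the table is the sum of the degrees.

**Theorem 3.** *For all continuous functions $f_1,\dots,f_M$, the layer $\mathsf{TF}_2$ emulates every `FLEQ` program at one instruction per loop. If the functions have tables of total size $R$, then $O(L+mD+R)$ columns suffice, independently of $G$, $T$ and $\epsilon$.*

Every transformer-based function block computes a continuous function. The theorem thus covers all the libraries allowed in Theorem 2 of Giannou et al., whatever their depth and number of heads.

*Proof.* We first treat functions with tables, under a weaker assumption on the flags. We assume only that the tested value lies outside $(1/4,3/4)$, and that the program jumps when it is at most $1/4$.

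**Step 1 - Choose the registers.** For a binary word $\omega$ of length at most two, let $\mathrm{next}(j,\omega)$ be the instruction reached from $j$ by the branch outcomes $\omega$. The *record* $\mathrm{rec}(j)$ lists the index and fields of each of these seven instructions:
$$\mathrm{idx}^\omega,\ a^\omega,\ b^\omega,\ c^\omega,\ \mathrm{op}^\omega,\ \mathrm{flag}^\omega .$$
We omit the superscript for the empty word.

Let $j_t$ be the $t$-th instruction executed, and let $\mathtt{mem}_t$ be the memory after it. The state $S^{(t)}$ consists of $\mathrm{rec}(j_t)$, the result $Y\in\mathbb R^D$ of instruction $j_t$, and
$$U_x=\mathtt{mem}_{t-1}[x],\quad Z=\mathtt{mem}_{t-1}[\mathrm{flag}],\quad A^\tau=\mathtt{mem}_{t-1}[a^\tau],\quad B^\tau=\mathtt{mem}_{t-1}[b^\tau],$$
for $1\le x\le m$ and $\tau\in\{0,1\}$. The result has not yet been written, and the operands of both successors have already been fetched.

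For $t=0$ we use a dummy instruction with all fields zero and both successors equal to 1. We set $\mathtt{mem}_{-1}=\mathtt{mem}_0$ and $Y=Z=0$.

**Step 2 - Define the update.** A fetched value can be out of date only if its address is $c$. Define
$$\mathrm{fwd}(x,W)=\begin{cases}Y&\text{if }x=c,\\W&\text{otherwise.}\end{cases}$$
If $W=\mathtt{mem}_{t-1}[x]$, then $\mathrm{fwd}(x,W)=\mathtt{mem}_t[x]$. The branch outcome of $j_t$ is therefore
$$\sigma=\big[\,2\,\mathrm{fwd}(\mathrm{flag},Z)_1-\tfrac12\le0\,\big],$$
and $j_{t+1}=\mathrm{idx}^\sigma$. It follows that $S^{(t+1)}$ is obtained by the simultaneous assignments
$$\begin{aligned}
U_x&\gets\mathrm{fwd}(x,U_x),\\
\mathrm{rec}&\gets\textstyle\sum_{j=1}^L[\mathrm{idx}^\sigma=j]\ \mathrm{rec}(j),\\
Z&\gets\textstyle\sum_{x=1}^m[\mathrm{flag}^\sigma=x]\ \mathrm{fwd}(x,U_x),\\
A^\tau&\gets\textstyle\sum_{x=1}^m[a^{\sigma\tau}=x]\ \mathrm{fwd}(x,U_x),\\
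B^\tau&\gets\textstyle\sum_{x=1}^m[b^{\sigma\tau}=x]\ \mathrm{fwd}(x,U_x),\\
Y&\gets\textstyle\sum_{i=1}^M[\mathrm{op}^\sigma=i]\ f_i\big(\mathrm{fwd}(a^\sigma,A^\sigma),\mathrm{fwd}(b^\sigma,B^\sigma)\big).
\end{aligned}$$

**Step 3 - Verify that this is a register map.** In the last line, expand $f_i$ by its table and use
$$[\mathrm{op}^\sigma=i]\,\varphi(v)=\varphi([\mathrm{op}^\sigma=i]\,v).$$
The argument of $\varphi$ is computed with at most five tests: $\mathrm{flag}=c$, the inequality defining $\sigma$, $\mathrm{op}^\sigma=i$, $a^\sigma=c$ and $b^\sigma=c$. A path involves at most eight registers: $\mathrm{flag}$, $c$, one of $Y_1$ and $Z_1$, $\mathrm{op}^\sigma$, $a^\sigma$, $b^\sigma$, and two operand entries. So the argument is a rule. In the other lines, each entry of each summand is a rule with at most four tests and five registers on a path. The total size is $O(L+mD+R)$.

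All equality tests compare integers. The assumption on the flags says that the inequality test which is reached has its value outside $(0,1)$. The orbit is thus $G'$-admissible for some $G'$ depending only on $G$, the program and the tables. Each entry of $\mathtt{mem}_t[x]$ is the value at $S^{(t)}$ of a rule in the first line. Lemma 2, with accuracy $\epsilon/4^5$, completes the proof for functions with tables.

**Step 4 - Pass to continuous functions.** By the Weierstrass theorem, there are polynomial maps $\tilde f_i$ within any $\beta>0$ of the $f_i$ on the box $[-G-1,G+1]^{2D}$. Let $\psi$ be a common nondecreasing modulus of continuity for the $f_i$ on this box.

Run the program with the $\tilde f_i$ and the threshold $1/4$. Let $e_t$ be its largest memory error after $t$ steps. While the errors are at most $1/4$, each tested value is within $1/4$ of the original integer. So the weaker assumption on flags holds, the two runs branch identically, and
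$$e_0=0,\qquad e_{t+1}\le\max\{e_t,\ \psi(e_t)+\beta\}.$$
For small enough $\beta$, independent of the initial memory, this gives $e_t\le\min(\epsilon/2,1/4)$ for all $t\le T$.

**Step 5 - Give the polynomials tables.** By polarization, every polynomial in the operands $(A,B)$ is a constant plus a linear combination of positive powers of linear forms $w^\top A+w'^\top B$. Write every entry of every $\tilde f_i$ in this way. Let $\Omega$ be a finite list that begins with the $D$ standard basis vectors and contains all the vectors $w,w'$ that occur.

Store a vector $x$ as $(w^\top x)_{w\in\Omega}$. Each linear form above is now a sum of two stored entries. Each stored entry of a result is a linear combination of the entries of $\tilde f_i$. In this representation the functions therefore have tables, and the first $D$ entries of each cell are the vector itself. Steps 1–3, with accuracy $\epsilon/2$, finish the proof. ∎

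### 5.3 Programs that modify themselves

Giannou et al. keep the instructions of `SUBLEQ` apart from its memory. In *unrestricted* `SUBLEQ`, the instruction at address $j$ is
$$(a,b,c)=(\mathtt{mem}[j],\mathtt{mem}[j+1],\mathtt{mem}[j+2]),$$
read before the subtraction, and control passes to $c$ or $j+3$. Programs can then compute addresses, which gives them random access. This also fits in one layer.

**Theorem 4.** *The layer $\mathsf{TF}_2$ emulates unrestricted `SUBLEQ` with $n$ cells, on runs that use valid addresses, at one instruction per loop and with $O(n)$ columns.*

*Proof.* The state $S^{(t)}$ holds the address $j$ and fields $a,b,c$ of the $t$-th instruction, and the values $U_x=\mathtt{mem}_{t-1}[x]$. It also has eight *fetch registers*. They hold the contents of $\mathtt{mem}_{t-1}$ at
$$a,\ b,\ c,\ c+1,\ c+2,\ j+3,\ j+4,\ j+5,$$
with value zero at an invalid address. For $t=0$, take $j=a=b=0$, $c=1$ and $\mathtt{mem}_{-1}=\mathtt{mem}_0$.

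The result $Y$ is the second fetch register minus the first. Let $\mathrm{fwd}(x,W)$ be $Y$ if $x=b$, and $W$ otherwise. The next address $j'$ is $c$ if $Y\le0$, and $j+3$ otherwise. The new fields $a',b',c'$ are obtained by applying $\mathrm{fwd}$ to the addresses $j',j'+1,j'+2$ and their fetch registers. The new value of $U_x$ is $\mathrm{fwd}(x,U_x)$. The fetch register for each of the eight new addresses $y$ becomes
$$\sum_{x=1}^n[y=x]\,\mathrm{fwd}(x,U_x).$$

The longest paths occur in this sum. They test $Y\le0$, then $j'+i=b$ for one $i\in\{0,1,2\}$, then $y=x$ and $x=b$. They involve at most six registers. So the update is a register map of size $O(n)$. All tested values are bounded integers, and Lemma 2 applies. ∎

## 6 Executing Many Instructions per Loop

We return to `SUBLEQ` with a separate program. Once the branch outcomes are fixed, a sequence of instructions is a linear map of the memory. The layer can therefore examine all short continuations of the run at once.

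**Theorem 5.** *For every $k\ge1$, the layer $\mathsf{TF}_2$ emulates any `SUBLEQ` program with $O(m+Lk^22^k)$ columns, showing the memory after $kt$ instructions at loop $3t$. In particular, let $n=L+m$ and fix $\gamma>0$. With $O(n^{1+\gamma})$ columns, a program that halts within $T$ steps is completed in $O(1+T/\log n)$ loops.*

*Proof.* **Step 1 - List the paths.** A *path* $\pi=(j,\sigma_1,\dots,\sigma_k)$ consists of a starting instruction and $k$ branch outcomes. There are $L2^k$ paths. Execute $k$ instructions from $j$ as if these were the outcomes, and let $\mathrm{end}(\pi)$ be the instruction that would come next.

The result of the $s$-th subtraction is a linear form $v_{\pi,s}$ in the starting memory. The total change of cell $x$ is a linear form $\Delta_{\pi,x}$, which is nonzero for at most $k$ cells. Each form involves at most $2k$ cells. Its coefficients are integers of magnitude at most $2^{k+1}$, and depend only on the program.

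By induction on $s$, the machine follows $\pi$ exactly when its program counter is $j$ and $[v_{\pi,s}(\mathtt{mem})\le0]=\sigma_s$ for all $s$. Exactly one path satisfies these $k+1$ conditions.

**Step 2 - Evaluate, check and commit.** We use three banks of registers: $(U^0,P^0)$, $(U^1,P^1,V)$ and $(U^2,C)$. In bank 0, $U^0$ is the memory and $P^0\in\{0,1\}^L$ indicates the program counter. The updates are
$$U^1\gets U^0,\qquad P^1\gets P^0,\qquad V_{\pi,s}\gets v_{\pi,s}(U^0);$$
$$U^2\gets U^1,\qquad C_\pi\gets P^1_j+\sum_{s=1}^k\big[\,[V_{\pi,s}\le0]=\sigma_s\,\big];$$
$$U^0_x\gets U^2_x+\sum_\pi[C_\pi=k+1]\,\Delta_{\pi,x}(U^2),\qquad P^0_i\gets\sum_{\pi:\,\mathrm{end}(\pi)=i}[C_\pi=k+1].$$
Split each linear form into its monomials. Every summand is then a rule with at most one test and two registers. This is a register map of size $O(m+Lk^22^k)$.

**Step 3 - Follow the orbit.** Start with the initial configuration in bank 0 and zeros in the other banks. Each bank is computed only from the preceding one in cyclic order, so three independent computations circulate. The two that start from zero always have $U=0$, $P=0$, $V=0$ and $C_\pi\le k$. In the remaining one, $C_\pi=k+1$ holds exactly for the true path. It returns to bank 0 every three updates, advanced by $k$ instructions.

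If the run is bounded by $G$, all values are integers of magnitude $2^{O(k)}G$. The orbit is therefore admissible, and Lemma 2 applies. The memory is read from the rules in $U^1\gets U^0$.

For the last claim, take $k=\lceil(\gamma/2)\log_2n\rceil$ and run $3\lceil T/k\rceil$ loops. ∎

**Does the speedup rely on long numbers?** It does not. The register maps in Theorems 4 and 5 have degree one and integer coefficients, so Remark 1 applies. For $N$-bit words and $k=O(\log n)$, rounding the state row makes both emulations exact for unlimited time, with entries of $O(N+\log n)$ bits.

## 7 A Calculator, Linear Algebra and Learning Algorithms

We now recover the applications in the main theorem of Giannou et al.

**Corollary 1.** *The layer $\mathsf{TF}_2$ emulates each of the following.*

1. *A calculator with addition, subtraction, multiplication, percentage, square root, and inversion of numbers bounded away from zero, at one operation per loop.*
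2. *Newton's iteration for the inverse of a $d\times d$ matrix, and power iteration, at $O(1)$ loops per iteration and with $O(d^3)$ columns.*
3. *SGD with the squared loss, cycling through $\mathcal D$ examples, for a linear model or a two-layer sigmoid network with dimensions at most $d$. Each gradient step takes $O(1)$ loops. The number of columns is $O(\mathcal Dd^2+d^3+rd)$, where $r=O_{G,d}(T+\log(1/\epsilon))$.*

*Proof.* Part 1 is Theorem 3 with $D=1$, after extending the square root and the inverse continuously to $\mathbb R$.

For the other parts, take $D=d^2$ and use
$$xy=\tfrac14(x+y)^2-\tfrac14(x-y)^2.$$
Addition, subtraction, transposition, multiplication by a scalar and the entrywise product have tables of size $O(d^2)$. Matrix multiplication has a table of size $O(d^3)$.

The iterations $X\gets X(2I-AX)$ and $b\gets Ab$ each take a constant number of these operations and an integer loop counter. So does the iteration $x\gets x(3-\|b\|^2x^2)/2$, which Giannou et al. use for normalization. This proves part 2.

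For a two-layer network and an example $(x,y)$, backpropagation computes
$$a=\mathrm{sigmoid}(W_1x+b_1),\qquad\delta_2=w_2^\top a+b_2-y,\qquad\delta_1=\delta_2\,a\odot(\mathbf 1-a)\odot w_2 .$$
The gradients for $W_1,b_1,w_2,b_2$ are $\delta_1x^\top,\delta_1,\delta_2a,\delta_2$. One update is thus a constant number of instructions, and the same holds for a linear model. We write these instructions once for each example and close the program with an epoch counter. Then $L,m=O(\mathcal D)$.

Only the sigmoid must be approximated. All the functions are Lipschitz on the box in Step 4 of the proof of Theorem 3, so $\beta=\epsilon\,2^{-O_{G,d}(T)}$ suffices there. By Bernstein's theorem, a function analytic near a compact interval is approximated on it within $\beta$ by a polynomial of degree $O(\log(1/\beta))$ (Trefethen, 2013, Chapter 8). Applying this polynomial to $d$ entries is a table of size $O(rd)$. ∎

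In part 2 the input has $O(d^3)$ entries in total. This is the same order as in Giannou et al., whose transposition block uses $d^2$ columns of width $\Theta(d)$.

## 8 Conclusion and Open Problems

One fixed layer with one head can execute a full instruction in every loop. For `SUBLEQ` it does so exactly, with an optimal number of bits per column. For `FLEQ`, the library of functions affects only the input. Extra columns raise the rate for `SUBLEQ` to logarithmically many instructions per loop.

We do not know whether polynomially many columns allow more than $O(\log n)$ instructions per loop, or whether a logarithmic speedup holds for programs that modify themselves. It is also open whether Theorems 4 and 5 can be made exact for unlimited time without rounding, as Theorem 2 is. Finally, our weights are set by hand, and we do not know whether training finds similar mechanisms.

## Appendix A: Error Analysis

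We complete Step 5 in the proof of Lemma 2. All norms are maximum norms. Let $r$ be the largest degree of a term of $\Phi$. Let $B\ge2$ bound $G$, $|\Phi|$, and the absolute values of all coefficients of its rules and polynomials. The implied constants below are absolute.

**Accumulation over $T$ loops.** Let $x_0,\dots,x_T$ be an orbit of a map $f$. Suppose that on the unit ball around each $x_t$, the map $f$ is $\Lambda$-Lipschitz with $\Lambda\ge2$, and $\|\tilde f-f\|\le\beta$. If $\beta\Lambda^T\le1$, then the orbit of $\tilde f$ from $x_0$ stays within $\beta\Lambda^T$ of the given orbit. Indeed, the errors satisfy $e_0=0$ and $e_{t+1}\le\Lambda e_t+\beta$ whenever $e_t\le1$. Induction gives
$$e_t\le\beta\,\frac{\Lambda^t-1}{\Lambda-1}\le\beta\Lambda^T.$$

**The choice of $\delta$.** The states $S^{(t)}$ are admissible, so they form an orbit of $F$. On the unit balls around them, all gates are bounded by $B^{O(1)}$ and are $B^{O(1)}$-Lipschitz. Hence $F$ is $B^{O(r)}$-Lipschitz there. For $|\delta u|\le1$ we have
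$$\left|\frac{e^{\delta u}-1}{\delta}-u\right|\le\delta u^2 .$$
Take $\delta=\epsilon B^{-CrT}$ with a sufficiently large constant $C$. Then $\|F_\delta-F\|\le\delta B^{O(r)}$ on these balls. The accumulation bound, identity (1) and the Lipschitz bound for $\mathbf N$ give
$$\big\|\Psi^t(\mathbf N(S^{(0)}))-\mathbf N(S^{(t)})\big\|\le\epsilon/2\qquad(t\le T).\tag{5}$$

**The choice of $\lambda$.** The vectors $\Psi^t(\mathbf N(S^{(0)}))$ have $k_*=0$, so they form an orbit of $\Psi_\infty$. By (5), on the unit balls around them we have $|k_i|\le B^{O(1)}$, and hence $|\delta k_i|\le1$. Expanding the polynomials in Step 2 gives $|c_i|\le(B/\delta)^{O(r)}$.

It follows that $\Psi_\infty$ is $(B/\delta)^{O(r)}$-Lipschitz on these balls. The denominator in (2) is at least $1/e$ there, so (3) yields
$$\|\Psi_\lambda-\Psi_\infty\|\le e^{-\lambda}(B/\delta)^{O(r)}.$$
Take $\lambda=C'rT\ln(B/\delta)$ with a sufficiently large constant $C'$. Since $\delta\le\epsilon$, the accumulation bound gives
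$$\big\|\Psi_\lambda^t(\mathbf N(S^{(0)}))-\Psi^t(\mathbf N(S^{(0)}))\big\|\le\epsilon/2\qquad(t\le T).$$
Together with (5), this proves property 3 of Lemma 2. In the setting of Remark 1 we have $r=T=1$ and $\epsilon=1/4$, so $1/\delta$ and $e^\lambda$ are both $B^{O(1)}$. ∎
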